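# Using Inaccurate Models with the Fewest Real Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

A crude simulator can be corrected with one real trajectory and then used to improve a policy. Abbeel, Quigley and Ng (2006) proved that, if the simulator's derivatives are accurate to within $\epsilon$, repeating this step eventually makes the true policy gradient $O(\epsilon)$. The standard analysis of such gradient methods needs order $\epsilon^{-2}$ real trials to get there. Under the same assumptions, we give an algorithm that attains gradient $O(\epsilon^{k/(k+1)})$ with only $k$ trials, and we prove that this rate is optimal for every fixed $k$. A second algorithm has no error floor. In fixed dimension it reaches any constant multiple of $\epsilon$ with a number of trials polylogarithmic in $1/\epsilon$, and polylogarithmically many are necessary. Both guarantees compare the returned policy with all other policies, however distant. The first algorithm also extends to stochastic dynamics. The savings come from solving a global optimization problem in the simulator between trials.

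## 1. Introduction

Controllers for robots are usually designed in a simulator and then adjusted on the machine. Simulation is cheap and inaccurate, while real trials are accurate and expensive. One would like to know how few trials are enough when the simulator is roughly right.

Abbeel et al. (2006) proposed to *ground* the simulator after each trial, by adding time-dependent offsets that make it reproduce the observed trajectory. The grounded simulator supplies a gradient, and a line search on the real system supplies a step size. Their Theorem 1 assumes deterministic dynamics and model derivatives that are accurate to $\epsilon$. It shows convergence to a region where the utility $U$ satisfies

$$\|\nabla U(\theta)\|^2\le 2K^2\epsilon^2+2M\eta .$$

Here $\eta$ is the error of the line search, and $K,M$ are constants. The theorem does not bound the number of trials. The usual analysis of biased gradient ascent gives $O(\delta^{-2})$ iterations for gradient norm $\delta\ge 2K\epsilon$ (see, e.g., Ajalloeian & Stich, 2020). That count does not improve as the model improves.

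People seem to do better. Someone throwing a ball in a steady crosswind does not change the aim by a small fixed amount after each throw. The first miss prompts a large correction, the second a much smaller one, and little is left to fix after the third.

We show that such shrinking corrections can be guaranteed without any concavity. Under the assumptions of Abbeel et al., and treating the problem constants as fixed, we prove the following.

- **The optimal rate for $k$ trials.** Gradient norm $O(\epsilon^{k/(k+1)})$ is attainable with $k$ trials (Theorem 1), and no algorithm attains a better order (Theorem 4). With $O(\log(1/\epsilon))$ trials the gradient is $O(\epsilon\log(1/\epsilon))$. These upper bounds do not depend on the dimensions.
- **No floor.** Every accuracy $\delta>0$ is attainable (Theorem 2). For any fixed $c>0$, accuracy $c\epsilon$ takes $O(\log^{d+1}(1/\epsilon))$ trials, where $d$ is at most the dimension of a state-action pair. At least $\log^{1/2-o(1)}(1/\epsilon)$ trials are needed.
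- **A global conclusion.** In Theorems 1 and 2, accuracy $\delta$ means that the returned $\theta$ satisfies $U(\theta')\le U(\theta)+\delta\|\theta'-\theta\|$ for *every* $\theta'$.
- **Stochastic dynamics.** The gradient rate of Theorem 1 survives additive noise of any size if each trial is replaced by a batch (Theorem 3). Abbeel et al. left substantially stochastic systems open.

Our method replans in the grounded simulator while charging a price per unit of distance moved, and it raises the price after every trial. A move that was not worth the old price can be worth the new one only because the simulator has changed. The change in the simulator is proportional to $\epsilon$ times the previous move, so the moves shrink geometrically.

We count trials and treat simulation as free. Replanning is a nonconvex problem, and in general it can take time exponential in the number of policy parameters. Proposition 1 gives a weaker guarantee that needs only gradient ascent in the simulator.

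Section 2 fixes the setting, and Section 3 presents the algorithms. Section 4 proves the upper and lower bounds. Section 5 discusses earlier work.

## 2. Preliminaries

States lie in $\mathbb R^n$, actions in $\mathbb R^p$, and policy parameters in $\mathbb R^q$. Starting from $s_0$, the policy $\pi_\theta$ generates $a_t=\pi^{(t)}_\theta(s_t)$ and $s_{t+1}=f_t(s_t,a_t)$ for $0\le t<H$. Its utility is $U(\theta)=\sum_{t=0}^H R(s_t)$.

The learner knows $s_0$, the reward $R$, the policy class, a model $\{\hat f_t\}$, and the constants below. It learns about $\{f_t\}$ only through *trials*, each of which executes one policy and reveals its trajectory. Norms are Euclidean or operator norms unless stated otherwise. We assume:

**(A1)** For every $t$, both $\partial_s(f_t-\hat f_t)$ and $\partial_a(f_t-\hat f_t)$ have norm at most $\epsilon$ everywhere.

**(A2)** The derivatives of $f_t$, $\hat f_t$, $R$ and $(\theta,s)\mapsto\pi^{(t)}_\theta(s)$ are bounded by $C$ and are $C$-Lipschitz. Also $R\le R_{\max}$.

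The hypotheses of Abbeel et al. imply these. The difference $f_t-\hat f_t$ itself may be arbitrarily large. By (A2), we may assume $0<\epsilon\le 2C$.

Write $z_t(\theta)=(s_t,a_t)$ for the real trajectory of $\pi_\theta$, and let $|(s,a)|=\|s\|+\|a\|$. A trial of $\theta$ reveals the *offsets*

$$w_t(\theta)=s_{t+1}-\hat f_t(s_t,a_t).$$

For any sequence $w=(w_0,\dots,w_{H-1})$, put $\|w\|=\max_t\|w_t\|$. Let $\hat z_t(\theta,w)$ and $V(\theta,w)$ be the trajectory and utility of $\pi_\theta$ under the dynamics $\hat f_t+w_t$. The utility in the model *grounded at $x$* is

$$\hat U_x(\theta)=V(\theta,w(x)).$$

Induction on $t$ gives $\hat z_t(x,w(x))=z_t(x)$, so $\hat U_x(x)=U(x)$.

We measure the quality of a policy by

$$\operatorname{slope}(\theta)=\sup_{\theta'\ne\theta}\frac{U(\theta')-U(\theta)}{\|\theta'-\theta\|}.$$

Letting $\theta'\to\theta$ shows that $\|\nabla U(\theta)\|\le\operatorname{slope}(\theta)$.

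## 3. Algorithms

**Algorithm 1** takes an initial parameter $\theta^{(0)}$, a number of trials $k\ge1$, a price increment $\sigma>0$ and a planning tolerance $\eta\ge0$. For $i=0,\dots,k-1$ it does the following.

1. Run one trial of $\theta^{(i)}$, and let $\hat U_i=\hat U_{\theta^{(i)}}$.
2. Form the objective $J_i(\theta)=\hat U_i(\theta)-(i+1)\sigma\|\theta-\theta^{(i)}\|$.
3. Using only the simulator, find $\theta^{(i+1)}$ with $J_i(\theta^{(i+1)})\ge\max\{\sup J_i-\eta,\ J_i(\theta^{(i)})\}$.

It returns $\theta^{(k)}$.

There is no line search on the real system. Since $J_i$ is Lipschitz and $\hat U_i$ is bounded above, a finite grid search carries out step 3 for any $\eta>0$. Reducing $\eta$ therefore costs no trials.

Algorithm 1 remembers only the latest trial. To go below the level $\epsilon$, we use all of them. Call a pair $(\theta,w)$ *plausible* if

$$\|w_t-w_t(\theta')\|\le\epsilon\,|\hat z_t(\theta,w)-z_t(\theta')|$$

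for every $t<H$ and every $\theta'$ tried so far. Plausibility can be checked in simulation. By (A1), the true pair $(\theta,w(\theta))$ is always plausible.

**Algorithm 2** takes $\theta^{(0)}$, a number of stages $m$, and $\sigma,\Delta>0$. It first runs a trial of $\theta^{(0)}$. Let $\tau_j=2^{-j}\Delta$. Stage $j=0,\dots,m-1$ is as follows.

1. Among plausible pairs with $\|\theta-\theta^{(j)}\|\le\tau_j/\sigma$, find one that maximizes $V(\theta,w)-(j+1)\sigma\|\theta-\theta^{(j)}\|$ to within $\tau_j/4$.
2. Run a trial of this $\theta$.
3. If $U(\theta)\ge V(\theta,w)-\tau_j/4$, set $\theta^{(j+1)}=\theta$ and end the stage. Otherwise return to step 1.

It returns $\theta^{(m)}$.

## 4. Theoretical Results

Section 4.1 bounds the error of a grounded model and explains informally where the rate comes from. Section 4.2 proves the guarantees, and Section 4.3 proves the lower bounds. The real system is deterministic except in Theorem 3.

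### 4.1. Error of the Grounded Model

**Lemma 1.** *There are constants $Z,G,L,M\ge1$, depending only on $C$ and $H$, such that the following hold.*

*(a) $|z_t(\theta)-z_t(\theta')|\le Z\|\theta-\theta'\|$, and $|\hat z_t(\theta,w)-\hat z_t(\theta,w')|\le Z\max_{u<t}\|w_u-w'_u\|$. An empty maximum is $0$.*

*(b) $|V(\theta,w)-V(\theta,w')|\le G\|w-w'\|$, and $\|\nabla_\theta V(\theta,w)-\nabla_\theta V(\theta,w')\|\le LG\|w-w'\|$.*

*(c) $\|\nabla_\theta V\|\le G$, and both $\nabla U$ and $\nabla_\theta V(\cdot,w)$ are $M$-Lipschitz.*

*Proof.* Maps with bounded, Lipschitz derivatives are closed under sums and pairing. They are closed under composition because

$$\operatorname{Lip}(g\circ h)\le\operatorname{Lip}(g)\operatorname{Lip}(h),\qquad \operatorname{Lip}(D(g\circ h))\le\operatorname{Lip}(Dg)\operatorname{Lip}(h)^2+\operatorname{Lip}(g)\operatorname{Lip}(Dh).$$

Each of $z_t,\hat z_t,U,V$ is built from coordinate projections and the maps in (A2) by a number of these operations that depends only on $H$. Moreover, $\hat z_t$ does not involve $w_u$ for $u\ge t$. Passing to the norms $|\cdot|$ and $\max_t\|w_t\|$ costs factors of at most $\sqrt2$ and $\sqrt H$. □

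Put $K=GZ$. By (A1) and part (a), $\|w(x)-w(x')\|\le Z\epsilon\|x-x'\|$. Part (b) then gives, for all $x,x',\theta$,

$$|\hat U_x(\theta)-\hat U_{x'}(\theta)|\le K\epsilon\|x-x'\|,\tag{1}$$

$$\|\nabla\hat U_x(\theta)-\nabla\hat U_{x'}(\theta)\|\le LK\epsilon\|x-x'\|.\tag{2}$$

Taking $x'=\theta$ in (1), and then letting $\theta\to x$, gives

$$|\hat U_x(\theta)-U(\theta)|\le K\epsilon\|\theta-x\|,\qquad\|\nabla\hat U_x(x)-\nabla U(x)\|\le K\epsilon.\tag{3}$$

The analysis of Abbeel et al. rests on the second inequality in (3). We use (1), which holds however far $\theta$ is from the trials.

After a move of length $r$, regrounding changes every simulated utility by at most $K\epsilon r$. The price has meanwhile risen by $\sigma$, so the next move has length $O(\epsilon r/\sigma)$. The first move has length $O(1/\sigma)$, and thus the $k$-th has length $O(\epsilon^{k-1}/\sigma^k)$. By (2) and (3), the final gradient is of order $\epsilon+k\sigma+(\epsilon/\sigma)^k$. For fixed $k$, the best choice is $\sigma\approx\epsilon^{k/(k+1)}$.

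The next lemma converts an additive error into a bound on the slope.

**Lemma 2.** *Let $\nabla g$ be $M$-Lipschitz, and suppose $g(\theta)\le g(x)+\lambda\|\theta-x\|+\tau$ for all $\theta$. Then $g(\theta)\le g(x)+(\lambda+\sqrt{2M\tau})\|\theta-x\|$ for all $\theta$.*

*Proof.* We may assume $\tau>0$. Fix a unit vector $v$, and let $h(r)=g(x+rv)-g(x)-\lambda r$, so that $h(r)\le\tau$ for $r\ge0$. Put $r_0=\sqrt{2\tau/M}$. For $r\ge r_0$ we have $h(r)/r\le\tau/r_0\le\sqrt{2M\tau}$.

The function $h(r)+Mr^2/2$ is convex and vanishes at $0$, so its ratio to $r$ is nondecreasing. For $0<r\le r_0$ this gives $h(r)/r\le\tau/r_0+Mr_0/2=\sqrt{2M\tau}$. □

### 4.2. Formal Results

Let $\Delta$ be any number with

$$\Delta\ge\max\{(H+1)R_{\max}-U(\theta^{(0)}),\ 4K\epsilon\}.$$

In a deterministic system, the first trial supplies such a number.

**Theorem 1.** *Assume (A1) and (A2). Run Algorithm 1 with $k\ge1$ trials and*

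$$\sigma=2K\epsilon\Big(\frac{L\Delta}{4K\epsilon}\Big)^{1/(k+1)}.\tag{4}$$

*Then $U(\theta^{(0)})\le U(\theta^{(1)})\le\dots\le U(\theta^{(k)})$, and*

$$\|\nabla U(\theta^{(k)})\|\le\operatorname{slope}(\theta^{(k)})\le K\epsilon+(k+1)\sigma+\sqrt{2M\eta}+\tfrac12(k-1)L\eta.$$

*For $\eta=0$, the bound is $O(k\,\epsilon^{k/(k+1)})$, with a constant depending only on $C,H,\Delta$. If also $k\ge\ln\frac{L\Delta}{4K\epsilon}$, it is at most $(1+2e(k+1))K\epsilon$.*

*Proof.* Let $r_i=\|\theta^{(i+1)}-\theta^{(i)}\|$ and $\rho=2K\epsilon/\sigma$. By (4), $\rho^{k+1}=4K\epsilon/(L\Delta)\le1$. Step 3 and the triangle inequality give

$$\hat U_i(\theta^{(i+1)})-\hat U_i(\theta^{(i)})\ge(i+1)\sigma r_i,\tag{5}$$

$$\hat U_i(\theta)-\hat U_i(\theta^{(i+1)})\le(i+1)\sigma\|\theta-\theta^{(i+1)}\|+\eta\quad\text{for all }\theta.\tag{6}$$

By (3) and (5), $U(\theta^{(i+1)})-U(\theta^{(i)})\ge(\sigma-K\epsilon)r_i\ge0$. This proves monotonicity.

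Since $\hat U_0\le(H+1)R_{\max}$, inequality (5) gives $r_0\le\Delta/\sigma$. For $i\le k-2$, we apply (5), then (1) at two points, then (6):

$$\begin{aligned}
(i+2)\sigma r_{i+1}&\le\hat U_{i+1}(\theta^{(i+2)})-\hat U_{i+1}(\theta^{(i+1)})\\
&\le\hat U_i(\theta^{(i+2)})-\hat U_i(\theta^{(i+1)})+2K\epsilon r_i\\
&\le(i+1)\sigma r_{i+1}+\eta+2K\epsilon r_i.
\end{aligned}$$

Hence $r_{i+1}\le\rho r_i+\eta/\sigma$, and $r_{k-1}\le(\rho^{k-1}\Delta+(k-1)\eta)/\sigma$. Because $L\Delta\rho^k/2=2K\epsilon/\rho=\sigma$, it follows that

$$LK\epsilon\,r_{k-1}\le\sigma+\tfrac12(k-1)L\eta.\tag{7}$$

Write $x=\theta^{(k)}$. By (2), the function $\hat U_x-\hat U_{k-1}$ is $LK\epsilon r_{k-1}$-Lipschitz. Together with (3), this gives, for every $\theta$,

$$\begin{aligned}
U(\theta)-U(x)&\le\hat U_x(\theta)-\hat U_x(x)+K\epsilon\|\theta-x\|\\
&\le\hat U_{k-1}(\theta)-\hat U_{k-1}(x)+(K\epsilon+LK\epsilon r_{k-1})\|\theta-x\|.
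\end{aligned}$$

By (6) and Lemma 2, $\hat U_{k-1}(\theta)-\hat U_{k-1}(x)\le(k\sigma+\sqrt{2M\eta})\|\theta-x\|$. Substituting this and (7) proves the bound. The last two statements follow from (4). □

One, two and three trials thus give accuracy of order $\epsilon^{1/2}$, $\epsilon^{2/3}$ and $\epsilon^{3/4}$. Global planning enters only through (6). Without it, the following weaker bound remains.

**Proposition 1.** *Let $\sigma=\sqrt{LK\epsilon\Delta/(2k)}$ and $\lambda=2K\epsilon+2\sigma$. Replace steps 2 and 3 of Algorithm 1 by gradient ascent on $\hat U_i$ from $\theta^{(i)}$, with step size $1/M$, stopped when the gradient norm is at most $\lambda$. Return the endpoint $x$ of the shortest of the $k$ moves. Then*

$$\|\nabla U(x)\|\le3K\epsilon+\sqrt{8LK\epsilon\Delta/k},$$

*and each move uses at most $2M\Delta/\lambda^2$ simulated gradient steps.*

*Proof.* A step with gradient $g$ has length $\|g\|/M$ and gains at least $\|g\|^2/(2M)$, where $\|g\|>\lambda$. So move $i$, of length $r_i$, increases $\hat U_i$ by at least $\lambda r_i/2$. By (3), it increases $U$ by at least $\sigma r_i$.

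Every move therefore starts within $\Delta$ of $(H+1)R_{\max}$, which bounds the number of steps. Also $\sum_ir_i\le\Delta/\sigma$. By (2) and (3), $\|\nabla U(x)\|\le\lambda+LK\epsilon\Delta/(k\sigma)+K\epsilon=3K\epsilon+4\sigma$. □

We next remove the floor.

**Theorem 2.** *Assume (A1) and (A2), and let $\delta>0$. Put $d=\min\{q,n+p\}$ and $P=\sum_{u=0}^{H-1}(2CZ)^u$. Run Algorithm 2 with $m=\max\{1,\lceil\log_2(8M\Delta/\delta^2)\rceil\}$ and $\sigma=\delta/(2m)$. Then*

$$\|\nabla U(\theta^{(m)})\|\le\operatorname{slope}(\theta^{(m)})\le\delta,$$

*and the number of trials is at most*

$$1+m+mH\Big(1+\frac{32PK\epsilon m}{\delta}\Big)^d.$$

*Proof.* We first bound the length of stage $j$. Put $\nu=\tau_j/(8GP\epsilon)$, and let $(\theta,w)$ be a pair chosen in step 1. Call its trial *familiar* if, for every $t<H$, some earlier trial $\theta'$ satisfies $|z_t(\theta)-z_t(\theta')|\le\nu$. The earlier trial may depend on $t$.

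Suppose the trial is familiar, and let $D_t=\max_{u<t}\|w_u-w_u(\theta)\|$. Plausibility, (A1) and Lemma 1(a) give

$$\begin{aligned}
\|w_t-w_t(\theta)\|&\le\epsilon|\hat z_t(\theta,w)-z_t(\theta')|+\epsilon|z_t(\theta')-z_t(\theta)|\\
&\le\epsilon|\hat z_t(\theta,w)-\hat z_t(\theta,w(\theta))|+2\epsilon\nu\\
&\le2CZD_t+2\epsilon\nu.
\end{aligned}$$

By induction, $D_t\le2\epsilon\nu\sum_{u<t}(2CZ)^u$. Lemma 1(b) now yields $|V(\theta,w)-U(\theta)|\le2GP\epsilon\nu=\tau_j/4$. So a familiar trial ends the stage.

Assign each unfamiliar trial of the stage a time $t$ at which familiarity fails. For trials assigned the same $t$, the points $z_t(\theta)$ are more than $\nu$ apart, and they lie in a ball of radius $Z\tau_j/\sigma$ in $(\mathbb R^{n+p},|\cdot|)$. Their parameters are more than $\nu/Z$ apart, and lie in a ball of radius $\tau_j/\sigma$ in $\mathbb R^q$. Comparing volumes in the space of smaller dimension bounds their number by

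$$\Big(1+\frac{2Z\tau_j}{\sigma\nu}\Big)^d=\Big(1+\frac{32PK\epsilon m}{\delta}\Big)^d.$$

Summing over times and stages gives the stated number of trials.

For the accuracy, we prove by induction that

$$U(\theta)\le U(\theta^{(j)})+j\sigma\|\theta-\theta^{(j)}\|+\tau_j\quad\text{for all }\theta.\tag{8}$$

This holds for $j=0$ by the choice of $\Delta$. Assume it for $j$, and let $F(\theta)=U(\theta)-(j+1)\sigma\|\theta-\theta^{(j)}\|$. By (8), $F(\theta)<F(\theta^{(j)})$ whenever $\|\theta-\theta^{(j)}\|>\tau_j/\sigma$. So $F$ attains its maximum in the ball searched in step 1.

True pairs are plausible, so each chosen pair has objective at least $\max F-\tau_j/4$. The test in step 3 then gives $F(\theta^{(j+1)})\ge\max F-\tau_{j+1}$. The triangle inequality turns this into (8) for $j+1$.

Finally, Lemma 2 gives $\operatorname{slope}(\theta^{(m)})\le m\sigma+\sqrt{2M\tau_m}\le\delta$. □

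Taking $\delta=c\epsilon$ gives $O(\log^{d+1}(1/\epsilon))$ trials. Thus the bound of Abbeel et al. for an exact line search, or any fixed fraction of it, is reached in polylogarithmically many trials. Once $q\ge n+p$, the count does not grow with the number of policy parameters.

We now allow randomness. Suppose that, for each trial, the sequence $(f_0,\dots,f_{H-1})$ is drawn independently from a fixed unknown distribution, and that every realization satisfies (A1) and (A2). This covers any system obtained from the deterministic one by adding exogenous noise $\xi_t$ to $s_{t+1}$. The noise may be large, biased and correlated over time. Let $U$ now denote expected utility, and assume a finite $\Delta$ as above is given.

**Theorem 3.** *Let $\sigma$ be as in (4), let $0<\zeta<1$, and let $\mathcal B$ be the closed ball of radius $D=(k+1)\Delta/\sigma$ around $\theta^{(0)}$. In iteration $i=0,\dots,k-1$, run*

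$$N\ge32(G/\sigma)^2\big[q\ln(5+40MD/\sigma)+\ln(k/\zeta)\big]$$

*trials of $\theta^{(i)}$, and let $\tilde U_i$ be the average of their grounded utilities. Let $\theta^{(i+1)}$ maximize $\tilde U_i(\theta)-(3i+2)\sigma\|\theta-\theta^{(i)}\|$ over $\mathcal B$. Then, with probability at least $1-\zeta$,*

$$\|\nabla U(\theta^{(k)})\|\le K\epsilon+(3k+1)\sigma.$$

*Proof.* Redefine $\hat U_x(\theta)=\mathbb E\,V(\theta,w(x))$. This is finite because $U(\theta^{(0)})$ is finite and the integrand is uniformly Lipschitz in $(\theta,x)$. The same bound lets us differentiate under the expectation. Inequalities (1)–(3) hold for each realization, so they hold in expectation.

Condition on the trials before iteration $i$. Take a $\sigma/(4M)$-net of $\mathcal B$ with at most $(1+8MD/\sigma)^q$ points, and a $1/2$-net of the unit sphere with at most $5^q$ points. For a net point $\theta$ and a net direction $v$, Hoeffding's inequality gives

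$$\Pr\big[\langle v,\nabla\tilde U_i(\theta)-\nabla\hat U_i(\theta)\rangle>\sigma/4\big]\le e^{-N\sigma^2/(32G^2)}.$$

With probability at least $1-\zeta$, none of these events occurs in any iteration. The gradient difference then has norm at most $\sigma/2$ on the net. It is $2M$-Lipschitz, so its norm is at most $\sigma$ on $\mathcal B$.

Thus $\tilde U_i-\hat U_i$ is $\sigma$-Lipschitz on $\mathcal B$. Consequently (5) holds with coefficient $(3i+1)\sigma$, and (6) holds on $\mathcal B$ with coefficient $(3i+3)\sigma$ and $\eta=0$. The coefficient in (5) at iteration $i+1$ still exceeds that in (6) at iteration $i$ by $\sigma$. The argument for Theorem 1 therefore gives $r_i\le\rho^i\Delta/\sigma$, and (7) holds with $\eta=0$.

In particular, $\theta^{(k)}$ is interior to $\mathcal B$, so $\|\nabla\hat U_{k-1}(\theta^{(k)})\|\le3k\sigma$. Now apply (2), (3) and (7). □

For $k=O(\log(1/\epsilon))$, the resulting accuracy $\delta$ costs $\tilde O(q/\delta^2)$ trials, spread over only $k$ policies.

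### 4.3. Lower Bounds

The instances below are deterministic. They have $H=1$, $s_0=0$ and $\pi_\theta(s)=\theta$. They are infinitely differentiable and satisfy (A1), (A2) with an absolute constant $C$, and $2R_{\max}-U(0)\le8$. In particular, they meet the hypotheses of Abbeel et al. The algorithm may be randomized and may compute without limit.

We fix three smooth functions on $\mathbb R$, each with bounded first and second derivatives:

- $\chi$ takes values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$, vanishes outside $(-\frac12,\frac12)$, and has $|\chi'|\le8$.
- $S$ is nondecreasing, equals $0$ on $(-\infty,-\frac14]$, and equals $1$ on $[\frac14,\infty)$.
- $\kappa$ satisfies $|\kappa|\le2$, and $\kappa(y)=y$ on $[-1,1]$.

**Theorem 4.** *Let $k\ge1$ and $c_k=(2k+2)^{-(k+2)}/64$, and suppose $c_k\epsilon^{k/(k+1)}\ge\epsilon$. For every algorithm that uses at most $k$ trials, there is an instance with $n=2$ and $p=q=1$ on which its output $\theta$ satisfies*

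$$|U'(\theta)|\ge c_k\,\epsilon^{k/(k+1)}$$

*with probability at least $1/2$. This holds even if trials also reveal the true derivatives of the dynamics.*

*Proof.* We hide the maximizer of $U$ near a number with $k+1$ digits, so that each trial is likely to reveal only one new digit. Set

$$B=2k+2,\quad N=B^{k+1},\quad A=(8/\epsilon)^{1/(k+1)},\quad\ell_j=A^{k-j},\quad\alpha=\frac1{B\ell_0}.$$

The hypothesis gives $A\ge64BN$. Hence

$$\epsilon=\frac{8\alpha B}{A}\le\frac{\alpha}{8N},\qquad\frac{\alpha}{8N}=\frac{(\epsilon/8)^{k/(k+1)}}{8BN}\ge c_k\epsilon^{k/(k+1)}.\tag{9}$$

*The dynamics.* For digits $\beta=(\beta_0,\dots,\beta_k)\in\{0,\dots,B-1\}^{k+1}$, let $u_j=\sum_{i<j}\beta_i\ell_i$ and $x_\beta=u_{k+1}$. A geometric sum gives $0\le x_\beta-u_j\le B\ell_j$ for $j\le k$. The $N$ points $x_\beta$ therefore lie in $[0,1/\alpha]$. Considering the first differing digit shows that they are at least $1$ apart.

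For $1\le j\le k+1$, let $I_j$ be the open interval with center $u_j$ and length $\ell_{j-1}$. Put $\chi_0=1$, and $\chi_j(\theta)=\chi((\theta-u_j)/\ell_{j-1})$ for $1\le j\le k$. Define

$$X(\theta)=\sum_{j=0}^k\beta_j\ell_j\chi_j(\theta),\qquad\hat f_0(s,a)=(a,0),\qquad f_0(s,a)=(a,\alpha X(a)).$$

For $1\le j\le k$, every point of $I_{j+1}$ is within $B\ell_j\le\ell_{j-1}/4$ of $u_j$. So the intervals are nested, and $\chi_j=1$ on $I_{j+1}$. At any point, therefore, at most one $\chi_j$ has a nonzero first or second derivative. It follows that $|\alpha X'|\le8\alpha B/A=\epsilon$ and $|\alpha X''|\le\sup|\chi''|$. Also $0\le\alpha X\le1$.

The function $X$ estimates $x_\beta$, in the sense that

$$|X(\theta)-x_\beta|\le|\theta-x_\beta|/5.\tag{10}$$

Indeed, if every $\chi_j(\theta)$ equals $1$, then $X(\theta)=x_\beta$. Otherwise, let $j$ be the first index with $\chi_j(\theta)<1$. Then $u_j\le X(\theta)\le x_\beta$, so the left side of (10) is at most $B\ell_j$. On the other hand, $|\theta-x_\beta|\ge\ell_{j-1}/4-B\ell_j\ge5B\ell_j$.

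*The reward.* List all $N$ candidate points as $0=x_1<\dots<x_N$. For $1\le i<N$, let $g_i=x_{i+1}-x_i\ge1$ and $\mu_i=(x_i+x_{i+1})/2$. Define

$$\psi_0(v)=1-S(v-x_1),\qquad\psi_i(v)=S(v-x_i)-S(v-x_{i+1}),\qquad\psi_N(v)=S(v-x_N).$$

These functions are nonnegative and sum to $1$. At most two have a nonzero derivative at any point, and $\int\psi_i=g_i$ for $1\le i<N$. The reward, which does not depend on $\beta$, is

$$R(x,y)=\frac1N\int_0^x\Big[\alpha\psi_0(v)-\alpha\psi_N(v)+\sum_{i=1}^{N-1}\psi_i(v)\frac{\kappa(y)-\alpha\mu_i}{g_i}\Big]dv.$$

It has the form $R_0(x)+\kappa(y)\Phi(x)$ with $|\Phi|\le1$. Since $g_i\ge1$ and $0\le\alpha\mu_i\le1$, the first two derivatives of $R_0$ and $\Phi$ are bounded by absolute constants. The sum over $i$ contributes at most $3$ to $R$, and the other two terms contribute at most $\alpha/(4N)$. So (A2) holds with $R_{\max}=4$. Since $R(0,y)=0$, we have $U(\theta)=R(\theta,\alpha X(\theta))$ and $U(0)=0$.

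*The gradient away from $x_\beta$.* Differentiating,

$$U'(\theta)=\frac\alpha N\Big[\psi_0(\theta)-\psi_N(\theta)+\sum_{i=1}^{N-1}\psi_i(\theta)\frac{X(\theta)-\mu_i}{g_i}\Big]+\Phi(\theta)\,\alpha X'(\theta).$$

Suppose $\theta\ge x_\beta+\frac12$, so that $\psi_0(\theta)=0$. If $\psi_i(\theta)>0$ for some $1\le i<N$, then $\theta<x_{i+1}+\frac14$. Thus $x_{i+1}>x_\beta$, which forces $x_i\ge x_\beta$.

Put $E=\mu_i-x_\beta$, so that $E\ge g_i/2$. Then $\theta-x_\beta\le E+g_i/2+\frac14\le5E/2$. By (10), $X(\theta)-\mu_i\le-E/2\le-g_i/4$. The bracket is therefore a convex combination of numbers that are at most $-\frac14$.

If $\theta\le x_\beta-\frac12$, the mirror-image argument shows that the bracket is at least $\frac14$. By (9),

$$|U'(\theta)|\ge\frac{\alpha}{4N}-\epsilon\ge c_k\epsilon^{k/(k+1)}\quad\text{for all }\theta\notin I_{k+1}.\tag{11}$$

*What $k$ trials reveal.* Draw $\beta$ uniformly, and fix the algorithm's random seed. We may assume it runs exactly $k$ trials, at $\theta_1,\dots,\theta_k$. Call its output $\theta_{k+1}$.

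If $\theta_i\notin I_i$, then every $\chi_j$ with $j\ge i$ vanishes at $\theta_i$, together with all its derivatives. The outcome of that trial is then determined by $\theta_i$ and $\beta_0,\dots,\beta_{i-1}$.

Let $\mathcal E_j$ be the event that $\theta_i\notin I_i$ for all $i<j$. By induction, the digits $\beta_0,\dots,\beta_{j-2}$ determine whether $\mathcal E_j$ occurs, and they determine $\theta_j$ when it does. Given these digits, the $B$ values of $\beta_{j-1}$ produce disjoint intervals $I_j$. Hence

$$\Pr[\mathcal E_j\text{ and }\theta_j\in I_j]\le1/B.$$

Summing over $j\le k+1$ gives $\Pr[\theta_{k+1}\in I_{k+1}]\le1/2$. After averaging over the seed, this bound holds for some fixed $\beta$. Now (11) completes the proof. □

Theorems 1 and 4 show that the minimax gradient norm after $k$ trials is $\Theta(\epsilon^{k/(k+1)})$, for each fixed $k$ as $\epsilon\to0$.

Theorem 4 also applies when $k$ grows. Suppose $k$ trials guarantee $|U'|\le c\epsilon$ with probability above $1/2$, for a constant $c\ge1$. Then $c_k\epsilon^{k/(k+1)}\le c\epsilon$, so $\ln(1/\epsilon)\le(k+1)\ln(c/c_k)=O(k^2\ln(k+1))$. Reaching the accuracy of Abbeel et al. therefore requires

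$$k=\Omega\Big(\sqrt{\log(1/\epsilon)/\log\log(1/\epsilon)}\Big).$$

Our last result shows that the power $(\epsilon/\delta)^d$ in Theorem 2 cannot be lowered for the slope guarantee.

**Theorem 5.** *Let $\epsilon\le1$ and $k+1\le\frac12\big(\epsilon/(4\sqrt d\,\delta)\big)^d$. For every algorithm that uses at most $k$ trials, there is an instance with $n=1$ and $p=q=d$ on which its output has slope at least $\delta$ with probability at least $1/2$.*

*Proof.* Let $\ell=\epsilon/(2\sqrt d\,\delta)$. The hypothesis says $(k+1)(2/\ell)^d\le\frac12$, so $\ell>2$. The bump $h(a)=\chi(\|a\|/2)/4$ is $1$-Lipschitz and vanishes for $\|a\|\ge1$. Its Hessian is bounded by an absolute constant. Draw $v$ uniformly from $[0,\ell)^d$, and set

$$R=\kappa,\qquad\hat f_0=0,\qquad f_0(s,a)=\epsilon\sum_{u\in\ell\mathbb Z^d}h(a-v-u).$$

The bumps are disjoint, so the assumptions hold and $U(\theta)=f_0(0,\theta)$.

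Fix the seed, and consider the run in which every trial returns the state $0$. Its trials and output form at most $k+1$ fixed points. Each lies in a bump with probability at most $(2/\ell)^d$. With probability at least $1/2$, none does, and then this is the actual run and its output has utility $0$.

Some bump center lies within $\ell\sqrt d/2$ of the output and has utility $\epsilon/4$. So the slope is at least $\epsilon/(2\ell\sqrt d)=\delta$. Averaging over the seed gives a fixed $v$ with the stated property. □

## 5. Related Work

The grounded model is due to Abbeel et al. (2006). Westenbroek et al. (2023) bound the bias and variance of its gradient estimate, and show that low-level feedback controls their growth with the horizon. Heess et al. (2015) differentiate a model along real stochastic trajectories by inferring the noise, as we do in Theorem 3. Pfrommer et al. (2023) learn local linear models without a prior simulator, and reach any accuracy with polynomially many trials.

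Reoptimizing a corrected model after each trial is common in iterative learning control (e.g., Schoellig et al., 2012), and Agarwal et al. (2021) give regret bounds in that setting. Luo et al. (2019) obtain monotone improvement by maximizing model utility minus a discrepancy penalty. We know of no earlier bound, under (A1) and (A2) alone, that gives accuracy $\epsilon^{1-\gamma}$ in a constant number of trials for every $\gamma>0$. Nor do we know one that gives $O(\epsilon)$ in polylogarithmically many.

The identity $U(\theta)=V(\theta,w(\theta))$ has the form studied in performative prediction (Perdomo et al., 2020), where retraining contracts if the loss is strongly convex and the sensitivity is small. For nonconvex losses, Li and Wai (2024) reach gradient norm $O(\epsilon)$ with polynomially many deployments. Jagadeesan et al. (2022) use confidence bounds like (3) to minimize regret. Farina and Perdomo (2026) reduce the deployments needed to find a stable randomized predictor, which is a different goal from ours. Proposition 1 is close in spirit to the proxy method of Woodworth et al. (2023), which queries gradients of the true objective.

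Without a model, finding a $\delta$-stationary point takes $\Omega(\delta^{-2})$ queries in high dimension, even with exact gradients (Carmon et al., 2020). Up to logarithms, the same holds in every fixed dimension of at least six (Ou et al., 2026). Our savings therefore depend on having the model.

Several of our tools have earlier sources. Obtaining a point of small global slope from a distance penalty is the idea behind Ekeland's (1974) variational principle. Raising a slope threshold while shrinking the search region appears in Hollender and Zampetakis (2023), who build on Bubeck and Mikulincer (2020). Foster et al. (2019) use increasing regularization to make gradients small in convex problems. The covering argument in Theorem 2 follows the pattern of exploration in metric state spaces (Kakade et al., 2003). Revealing one piece of an instance per query is a standard lower-bound device, used for example by Carmon et al. (2020).

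## 6. Discussion

When the model's derivatives are accurate to $\epsilon$, the best gradient norm that $k$ real trials can guarantee is of order $\epsilon^{k/(k+1)}$. The level $O(\epsilon)$, which Abbeel et al. reach in the limit, takes $\log^{\Theta(1)}(1/\epsilon)$ trials in fixed dimension. Further trials go below it.

We have not determined the exact power of the logarithm, or whether it must grow with the dimension. For $\delta\ll\epsilon$, Theorem 5 concerns the slope only. If just a very small gradient is wanted, finite differences can use fewer trials than Algorithm 2. Our constants can be exponential in the horizon, and the algorithms need upper bounds on them and on $\epsilon$. It also remains open how much of the gap between Proposition 1 and Theorem 1 can be closed with polynomial computation.
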